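# Learning Stationary Policies in Stochastic Games: A Sharp Threshold at Discount Factor $1/m$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ players who repeatedly play a discounted general-sum stochastic game, each using a stationary policy in every episode. Farina et al. (2026) asked whether such players can efficiently achieve low regret against stationary policies. We show that, at constant accuracy, the answer changes exactly at discount factor $\gamma=1/m$.

For $\gamma\le 1/m$, we give a deterministic uncoupled algorithm whose regret over $T$ episodes of self-play is at most $\varepsilon T+(|S||A|)^{O(\log(1/\varepsilon))}$, even against history-dependent policies. It runs in polynomial time for every fixed $\varepsilon$. For every fixed $\gamma>1/m$, there is a constant $\varepsilon_0>0$ such that achieving regret $\varepsilon_0T$ against stationary policies is PPAD-hard, even for a central planner. The lower bound uses the recently announced PCP theorem for PPAD.

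## 1. Introduction

Reinforcement learning agents usually act through stationary policies, which choose an action from the current state alone. A single agent in a discounted environment loses nothing by this restriction. Several agents lose nothing in terms of existence either, since stationary Nash equilibria always exist (Fink, 1964). These equilibria are hard to compute, however, and so are their correlated counterparts (Daskalakis et al., 2023; Jin et al., 2023).

In normal-form games, no-regret learning avoids such hardness by asking only for a good *sequence* of strategies. We study the same relaxation for stochastic games. In each episode:

1. every player chooses a stationary policy;
2. the game is played, and each player receives its discounted return;
3. the players observe the chosen policies and may revise their own.

The goal is that no player could have done much better with one fixed stationary policy. This is efficiently achievable when a single player controls the transitions. Farina et al. (2026) note this and pose the general case as an open problem.

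### 1.1 Overview of Our Approach

Standard online learning does not apply directly, because returns are not concave in a stationary policy. Returns are linear in a suitable representation of history-dependent policies, which we call *plans*. Our players therefore learn plans, and each plays a stationary policy with the same state-action frequencies as its plan. These frequencies depend on the other players, so the players face a joint fixed-point problem.

The difficulty of this problem is governed by
$$R=\frac{(m-1)\gamma}{1-\gamma},$$
the number of other players' actions that a plan has seen, on discounted average, when it acts. We show that one round of frequency matching multiplies the relative entropy from a fixed point by at most $R$. When $R>1$, a plan sees enough to reproduce the other players' behavior with bounded variance and improve on it slightly. We use this to force low-regret play to solve a PPAD-hard problem.

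**Contributions.** We give a polynomial-time approximation scheme for $\gamma\le1/m$, implemented by uncoupled dynamics (Theorem 1). To our knowledge, it is the first for stationary play with general rewards and transitions. We prove that no such scheme exists for any fixed $\gamma>1/m$, unless PPAD problems are solvable in polynomial time (Theorem 2). The threshold is the same for independent and correlated stationary play, and for stationary and history-dependent benchmarks.

## 2. The Setting

A game with $m\ge2$ players consists of:

- a finite state set $S$ and an initial distribution $\rho$;
- action sets $A_i$ with $|A_i|\ge2$, where $A=\prod_iA_i$;
- a transition kernel $P(s'\mid s,a)$ and rewards $r_i:S\times A\to[0,1]$;
- a discount factor $\gamma\in(0,1)$.

All data are rational and listed explicitly.

A *plan* $\lambda_i$ maps each history $(s_0,a_0,\dots,s_t)$ to a distribution on $A_i$. It is a *stationary policy* if it depends only on $s_t$. A *joint stationary policy* $\pi$ assigns a distribution on $A$ to each state. It is a *profile* if these distributions are products. We write $\pi_{-i}$ for the marginal of the players other than $i$. Under $(\lambda_i,\pi_{-i})$, these players draw from $\pi_{-i}(\cdot\mid s_t)$ independently of player $i$.

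### 2.1 Objective

Let $\tau$ be an independent random time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The normalized return of player $i$ is $V_i=\mathbb E\,r_i(s_\tau,a_\tau)$. For joint stationary policies $\pi^1,\dots,\pi^T$, the regret is
$$\mathrm{Reg}_i(T)=\sup_{\mu_i\text{ stationary}}\ \sum_{t=1}^T\big[V_i(\mu_i,\pi^t_{-i})-V_i(\pi^t)\big].$$
Taking the supremum over all plans defines $\mathrm{Reg}^+_i(T)\ge\mathrm{Reg}_i(T)$.

### 2.2 Information

In our algorithm, player $i$ knows $P$, $\rho$, $\gamma$ and $r_i$, and observes $\pi^t_{-i}$ after episode $t$. It does not know the other rewards. Our lower bound allows a single algorithm that knows the whole game and controls every player.

## 3. Matching Plans by Stationary Policies

Let $q(s,a_i)$ be the law of $(s_\tau,a_{i,\tau})$ under $(\lambda_i,\pi_{-i})$, with state marginal $q(s)$.

**Definition 1.** A stationary policy $\pi_i'$ *matches* $\lambda_i$ against $\pi_{-i}$ if $q(s,a_i)=q(s)\pi_i'(a_i\mid s)$ for all $s,a_i$.

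A matching policy always exists. The following property is classical (Derman and Strauch, 1966; Puterman, 1994, Section 6.9).

**Lemma 1.** *If $\pi_i'$ matches $\lambda_i$ against $\pi_{-i}$, then $(s_\tau,a_\tau)$ has the same law under $(\lambda_i,\pi_{-i})$ and $(\pi'_i,\pi_{-i})$.*

*Proof.* The conditional laws of $a_\tau$ given $s_\tau$ agree. Hence both state marginals solve $d=(1-\gamma)\rho+\gamma\, dP_{\pi_i',\pi_{-i}}$, which has a unique solution. ∎

Fix plans $\lambda_1,\dots,\lambda_m$. The set of policies matching $\lambda_i$ against $\pi_{-i}$ is nonempty and convex, and has a closed graph as a function of $\pi_{-i}$. By Kakutani's theorem, there is a profile $\pi^*$ in which every $\pi^*_i$ matches $\lambda_i$ against $\pi^*_{-i}$.

Let $d^*$ be the law of $s_\tau$ under $\pi^*$. By Lemma 1, it is also the law of $s_\tau$ under $(\lambda_i,\pi^*_{-i})$ for *every* $i$. We can therefore measure all players' errors with the same weights:
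$$D_i(\pi)=\sum_s d^*(s)\,\mathrm{KL}\big(\pi^*_i(\cdot\mid s)\,\|\,\pi_i(\cdot\mid s)\big),\qquad D(\pi)=\sum_iD_i(\pi).$$

**Lemma 2.** *Let $\pi,\pi'$ be profiles such that every $\pi'_i$ matches $\lambda_i$ against $\pi_{-i}$. Then $D(\pi')\le R\,D(\pi)$.*

*Proof.* Compare the laws of $(\tau,s_0,a_0,\dots,s_\tau,a_{i,\tau})$ under $(\lambda_i,\pi^*_{-i})$ and $(\lambda_i,\pi_{-i})$. They differ only in the draws of the other players at times $t<\tau$. Since $\Pr(t<\tau)=\gamma^{t+1}$, the chain rule gives relative entropy
$$\frac{\gamma}{1-\gamma}\sum_{j\ne i}D_j(\pi).$$
By data processing, this bounds the relative entropy between the two laws of $(s_\tau,a_{i,\tau})$. By the chain rule again, the latter is at least $D_i(\pi')$. Sum over $i$. ∎

## 4. Learning Algorithm

Assume $\gamma\le1/m$ and fix a rational $\varepsilon\in(0,1/2]$. Set
$$\delta=\frac\varepsilon7,\quad k=\Big\lceil\log_2\frac1\delta\Big\rceil,\quad J=\Big\lceil\frac1\delta\ln\frac{8\ln|A|}{\delta^2}\Big\rceil,\quad \zeta=\frac{\delta^3}{16m}.$$
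All internal calculations use the discount factor $\bar\gamma=(1-\delta)\gamma$, for which $R\le1-\delta$. Write $\bar V_i$ for the corresponding returns. Coupling the two geometric times gives
$$|V_i-\bar V_i|\le\frac{\gamma-\bar\gamma}{1-\bar\gamma}\le\delta. \tag{1}$$

**Planning.** Player $i$ uses plans that play uniformly after the first $k$ steps. It represents them in sequence form (von Stengel, 1996): $x(h,a_i)$ is the product of its own action probabilities along history $h$, times the probability of $a_i$ at $h$.

These vectors form an explicitly described polytope $\mathcal X_i\subseteq[0,1]^Z$ with $Z\le2(|S||A|)^k$. The contribution of the first $k$ steps to $\bar V_i(\lambda_i,\pi_{-i})$ is a linear function $\langle u_i(\pi_{-i}),x\rangle$ with coefficients in $[0,1]$.

**Rounding.** To *round* $\pi_i$ is to replace it by a policy that is entrywise at least $(1-\zeta)\pi_i$ and whose probabilities are multiples of $1/\lceil|A|/\zeta\rceil$. One rounds $(1-\zeta)\pi_i$ upward and assigns the remaining mass arbitrarily.

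> **Algorithm 1: PlanMatch, for player $i$.**
> Divide the episodes into blocks of length $\Lambda=\lceil J/\delta\rceil$. In block $b=1,2,\dots$:
> 1. Let $x^b$ be the Euclidean projection of $\frac{\delta}{Z}\sum_{b'<b}u^{b'}$ onto $\mathcal X_i$. Let $\lambda^b_i$ be the corresponding plan.
> 2. Start from the uniform policy. After each of the first $J$ episodes, compute a policy matching $\lambda_i^b$ against the observed $\pi_{-i}$, round it, and adopt it.
> 3. Keep the resulting policy for the rest of the block. With $\pi^{(b)}$ the resulting profile, set $u^b=u_i(\pi^{(b)}_{-i})$.

## 5. Theoretical Analysis of PlanMatch

### 5.1 Accuracy of Matching

**Lemma 3.** *If all players use PlanMatch, then $|\bar V_i(\lambda^b_i,\pi^{(b)}_{-i})-\bar V_i(\pi^{(b)})|\le\delta$ for all $i$ and $b$.*

*Proof.* Define $\pi^*$ and $D$ from the plans of block $b$, with discount $\bar\gamma$. The uniform profile has $D\le\ln|A|$, and rounding increases $D$ by at most $2m\zeta$. By Lemma 2,
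$$D(\pi^{(b)})\le(1-\delta)^J\ln|A|+2m\zeta/\delta\le\delta^2/4.$$
Consider the trajectory up to and including $a_\tau$. The relative entropy between its laws under $\pi^*$ and $\pi^{(b)}$ is $D(\pi^{(b)})/(1-\bar\gamma)\le\delta^2/2$. The same upper bound holds for $(\lambda_i^b,\pi^*_{-i})$ and $(\lambda_i^b,\pi^{(b)}_{-i})$.

By Pinsker's inequality, the returns in each pair differ by at most $\delta/2$. Finally, $\bar V_i(\pi^*)=\bar V_i(\lambda_i^b,\pi^*_{-i})$ by Lemma 1. ∎

### 5.2 Regret Bound

**Theorem 1.** *Let $\gamma\le1/m$. If all players use PlanMatch, then for every $i$ and $T$,*
$$\mathrm{Reg}^+_i(T)\le\varepsilon T+(|S||A|)^{O(\log(1/\varepsilon))}.$$
*The time per episode is polynomial in $(|S||A|)^{\log(1/\varepsilon)}$, the input length and $\log T$.*

*Proof.* Fix any plan $\lambda_i$, and let $x\in\mathcal X_i$ represent its first $k$ steps. Later steps contribute between $0$ and $\bar\gamma^k\le\delta$ to any return. By (1) and Lemma 3,
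$$V_i(\lambda_i,\pi_{-i}^{(b)})-V_i(\pi^{(b)})\le\langle u^b,x-x^b\rangle+4\delta .$$
Step 1 is follow-the-regularized-leader with step size $\eta=\delta/Z$. Its regret is at most $\|x\|_2^2/(2\eta)+\eta\sum_b\|u^b\|_2^2$ (Shalev-Shwartz, 2012). Over $B$ blocks this is at most $Z^2/(2\delta)+\delta B$.

At most a $\delta$ fraction of block $b$ uses a profile other than $\pi^{(b)}$, and each such episode changes the regret by at most $2$. An unfinished block costs at most $\Lambda$. Hence
$$\mathrm{Reg}_i^+(T)\le7\delta T+\Lambda Z^2/(2\delta)+\Lambda .$$

For the running time, the projection is a convex quadratic program. A matching policy is computed by enumerating histories of length $k$ and solving a linear system for the later steps. Rounding gives all the $u^b$ a common denominator of polynomial bit length. ∎

Only histories that can occur need to be stored. If $|A|$ and the number of successors of each state are bounded, both bounds in Theorem 1 become polynomial in $|S|$ and $1/\varepsilon$.

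## 6. Hardness Result

Fix $m\ge2$ and a rational $\gamma\in(1/m,1)$. Constants may depend on $m$ and $\gamma$, but not on the instance. We use two external results.

**Fact 1 (PCP for PPAD).** *There are constants $\varepsilon',\delta'>0$ for which the following is PPAD-hard. Given a polymatrix game of degree three, with two actions per player and payoffs in $[0,1]$, find a mixed profile in which at most a $\delta'$ fraction of the players can gain more than $\varepsilon'$ by deviating.*

Babichenko et al. (2016) conjectured the corresponding statement for generalized circuits, and reduced that problem to this one in the proof of their Theorem 2. A recent preprint proves the conjecture (OpenAI, 2026). Readers who prefer not to rely on it may read Lemma 4, Theorem 2 and Corollary 1 as conditional on Fact 1.

**Fact 2 (PCP with witness recovery).** *There are a constant $\alpha_0>0$ and a polynomial-time map from satisfiable Boolean circuits to satisfiable 3-CNF formulas with the following property. Any assignment violating less than an $\alpha_0$ fraction of the clauses yields a satisfying input of the circuit in polynomial time.*

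This is a standard form of the PCP theorem (Arora et al., 1998). It follows by applying the assignment tester of Dinur (2007) to inputs encoded with an efficiently decodable code of constant relative distance.

### 6.1 Coordination Instances

For $F(y)=c+My$ on $[0,1]^n$, define
$$\mathrm{gap}(y)=\frac1n\sum_{v}\big[(F_v(y))_+-y_vF_v(y)\big].$$
Every summand is nonnegative. Distinct nodes $u,v$ are *adjacent* if $M_{uv}\ne0$ or $M_{vu}\ne0$. We call $F$ a *coordination instance* if its coefficients lie in $[-1,1]$ and $M+M^\top\succeq0$. This is the opposite sign to the tractable, monotone case.

**Lemma 4.** *There are constants $\Delta$ and $\eta>0$ such that finding $y$ with $\mathrm{gap}(y)\le\eta$ is PPAD-hard for coordination instances of degree at most $\Delta$.*

*Proof.* See Appendix B. ∎

We call such a $y$ a *solution*.

### 6.2 History-Dependent Deviations

For possibly random deviations $\nu=(\nu_1,\dots,\nu_m)$, define the total advantage
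$$\mathrm{Adv}(\nu;\pi)=\sum_i\big[\mathbb E\,V_i(\nu_i,\pi_{-i})-V_i(\pi)\big].$$

**Lemma 5.** *There is a constant $\varepsilon_1\in(0,1]$ such that, from an instance of Lemma 4, one can construct in polynomial time a game $\mathcal B$ with the following properties.*

1. *Rewards lie in $[-1,1]$ and action sets have constant size. There is an absorbing state $\bot$ with zero rewards. Every other state has a bounded number of predecessors.*
2. *There are plans $\lambda=(\lambda_i)$ such that every joint stationary policy $\sigma$ either satisfies $\mathrm{Adv}(\lambda;\sigma)\ge\varepsilon_1$ or yields a solution in polynomial time.*

*Proof.* See Appendix C. ∎

In $\mathcal B$, each player represents a point of $[0,1]^n$ by the rates of many rare signals. The plan $\lambda_i$ relays the signals it observes, and adds a few that move the point toward a best response. This is the only step that needs $R>1$.

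### 6.3 Stationary Deviations

It remains to give a stationary deviation the power of a plan, without giving that power to the policies being played. Spending extra time steps on each move would lower the effective discount factor and lose the threshold.

We instead add to the state one register per player, into which the game hashes the history. Let $V_i^c$ denote the return when the registers start at $c=(c_1,\dots,c_m)$.

**Lemma 6.** *For some constant $\ell$, one can construct in polynomial time a game $\mathcal B^+$ with states $\bot$ and $(s,c)$, where $c_i\in\{\pm1\}^\ell$, and with the actions and rewards of $\mathcal B$. It has stationary policies $\mu_i[c_i]$ with the following property. For every joint stationary policy $\pi$, with $\sigma(\cdot\mid s)=\mathbb E_c\,\pi(\cdot\mid s,c)$ and $c$ uniform,*
$$\big|\mathbb E_cV_i^c(\pi)-V_i^{\mathcal B}(\sigma)\big|\le\frac{\varepsilon_1}{8m},\qquad \big|\mathbb E_cV^c_i(\mu_i[c_i],\pi_{-i})-V_i^{\mathcal B}(\lambda_i,\sigma_{-i})\big|\le\frac{\varepsilon_1}{8m}.$$

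*Proof.* See Appendix D. ∎

A player who can secretly choose the initial value of its register can thus follow its plan. We add an opening phase in which doing so without penalty requires a solution of the instance. A benchmark policy may use a solution, because one exists. An algorithm that uses one has solved the instance.

**Lemma 7.** *There is a constant $\varepsilon_2>0$ such that, from an instance of Lemma 4, one can construct in polynomial time a game $\mathcal G$ with rewards in $[0,1]$, action sets of constant size, and the following property. There are random stationary policies $\nu=(\nu_i)$ such that every joint stationary policy $\pi$ either satisfies $\mathrm{Adv}(\nu;\pi)\ge\varepsilon_2$ or yields a solution in polynomial time.*

*Proof.* See Appendix E. ∎

**Theorem 2.** *For every $m\ge2$ and rational $\gamma\in(1/m,1)$, there is $\varepsilon_0>0$ for which the following is PPAD-hard, even with action sets of constant size. Given an $m$-player game with discount factor $\gamma$, find joint stationary policies $\pi^1,\dots,\pi^T$, for some $T\ge1$, with $\mathrm{Reg}_i(T)\le\varepsilon_0T$ for all $i$.*

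*Proof.* Take $\varepsilon_0=\varepsilon_2/(2m)$ and the game $\mathcal G$. Since $\nu$ does not depend on the episode,
$$\sum_t\mathrm{Adv}(\nu;\pi^t)\le\sum_i\mathrm{Reg}_i(T)\le\varepsilon_2T/2.$$
By Lemma 7, some $\pi^t$ yields a solution. Lemma 4 completes the proof. ∎

**Corollary 1.** *Suppose PPAD is not solvable in polynomial time, and fix $m\ge2$ and a rational $\gamma$. A sequence of stationary profiles with average regret at most $\varepsilon$ can be computed in polynomial time for every fixed $\varepsilon>0$ if and only if $\gamma\le1/m$.*

## 7. Related Work

**Stationary Equilibria.** Daskalakis et al. (2023) and Jin et al. (2023) prove hardness of computing a single stationary equilibrium policy, which corresponds to $T=1$. Farina et al. (2026) extend this to coarse correlated equilibria of two-player single-controller games, for every fixed $\gamma\in[1/16,1)$. Theorem 1 shows that, for $\gamma\in[1/16,1/2]$, sequences are tractable at constant accuracy under arbitrary two-player transitions. Like these works, we use transitions to let the payoff at one state depend on the policy at another.

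**Regret in Markov Games.** Learning against arbitrarily changing transitions is as hard as agnostic parity learning (Abbasi-Yadkori et al., 2013). Foster et al. (2023) prove hardness of self-play with a growing horizon and history-dependent benchmarks. Theorem 2 uses a fixed discount factor and stationary benchmarks.

On the positive side, Erez et al. (2023) study Markov benchmarks in finite-horizon games. Their corrected bound contains an execution-dependent factor. Yorulmaz et al. (2026) obtain quasi-polynomial guarantees for every fixed discount factor, using time-dependent policies. By Theorem 2, guarantees of that kind for stationary policies with $\gamma>1/m$ would put PPAD in quasi-polynomial time.

**Techniques.** Learning over deviations and playing a fixed point follows Gordon et al. (2008). Piliouras et al. (2022) compute a joint fixed point by contraction in normal-form self-play, where a small step size provides the contraction. Zero-sum side games that enforce constraints appear in Althöfer (1994) and Daskalakis et al. (2009). The second-moment calculation in Appendix C is familiar from supercritical branching processes (Athreya and Ney, 1972).

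## 8. Conclusion

We determined the discount factors for which stationary self-play can efficiently reach any fixed average regret: they are those with $(m-1)\gamma\le1-\gamma$. Two quantitative questions remain open. Below the threshold, our algorithm is quasi-polynomial at inverse-polynomial accuracy, and we do not know whether polynomial time is possible in general. Above it, our constant $\varepsilon_0$ is very small, and the best efficiently achievable accuracy is unknown.

## A. List of Appendices

- Appendix B reduces polymatrix games to coordination instances (Lemma 4).
- Appendix C constructs the game $\mathcal B$ and its plans (Lemma 5).
- Appendix D adds the registers (Lemma 6).
- Appendix E adds the opening phase (Lemma 7).

Auxiliary notation is local to each appendix. All constants used in the constructions are chosen rational.

## B. Proof of Lemma 4

In a game from Fact 1, let $y_v$ be the probability that $v$ plays action $1$. Let $F_v(y)$ be the payoff of action $1$ minus that of action $0$. After scaling by a constant, $F(y)=c+My$, where $|c_v|\le1$ and $M$ has zero diagonal and absolute row and column sums at most $1$. By Markov's inequality, it suffices to find $y$ with gap at most some constant $\eta_0>0$.

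Let $J=\lceil6/\eta_0\rceil$. Add variables $p_{v,1},\dots,p_{v,J}\in[0,1]$ with mean $\bar p_v$, and set
$$F'_v=F_v(y)+y_v-\bar p_v,\qquad F'_{v,j}=\frac1J\Big(y_v-\frac jJ\Big).$$
The interaction between $y$ and $p$ is skew-symmetric, and $I+(M+M^\top)/2\succeq0$ by diagonal dominance. Thus $F'$ is a coordination instance of degree at most $J+3$.

The gap terms of $p_{v,1},\dots,p_{v,J}$ sum to
$$G_v=\frac1J\sum_j|y_v-j/J|\cdot\big|p_{v,j}-\mathbf 1\{j/J<y_v\}\big|.$$
The mean of the indicators is within $1/J$ of $y_v$, and at most two indices have $|y_v-j/J|<1/J$. Hence $|F_v'-F_v|=|y_v-\bar p_v|\le3/J+JG_v$. Since $f\mapsto f_+-y_vf$ is $1$-Lipschitz,
$$\mathrm{gap}_F(y)\le3/J+J(J+1)\,\mathrm{gap}_{F'}(y,p).$$
Take $\eta=\eta_0/(2J(J+1))$. ∎

## C. Proof of Lemma 5

Here $O(\cdot)$ hides constants that depend only on $m,\gamma,\Delta$. Since $R>1$, we can fix $q>0$ with $\Delta q\le1/2$ and
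$$g:=(m-1)\sum_{l\ge1}\big(\gamma(1-\Delta q)\big)^l>1.$$
Let $P_0$ be the symmetric walk on the nodes that moves to each adjacent node with probability $q$ and otherwise stays.

We choose further constants in this order:

1. a small $\theta\in(0,1)$, and then a large integer $L$;
2. $\alpha=(\gamma q)^{(\Delta+1)(L+1)}$, and an integer $K$ with $(1-\alpha)^K\le\theta$;
3. sample sizes $L_k$ and stakes $\Gamma_k$, for $k=K,\dots,1$;
4. a small $\kappa>0$.

### C.1 The Game

The states are the nodes and $\bot$. The initial state is a uniform node.

A *route* $w$ is a sequence of between $1$ and $K$ players with no two consecutive entries equal. Its *owner* is its last entry, and $W_i$ is the set of routes owned by $i$. Its *budget* is
$$\beta_w=\theta\alpha\Big(\frac{1-\alpha}{m-1}\Big)^{|w|-1}.$$
The set $W_i$ has $(m-1)^{k-1}$ routes of length $k$, so $\sum_{w\in W_i}\beta_w\le\theta$.

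At a node, the owner of each route $w$ chooses a *signal* $b_w\in\{0,1\}$. The next player in cyclic order chooses an *inspection* $e_w\in\{0,1\}$, and receives $\Gamma_{|w|}e_w(b_w-\beta_w)$ from the owner. Let $T_i$ be the net receipt of player $i$, so that $\sum_iT_i=0$. Put
$$X_i=\frac1\theta\sum_{w\in W_i}b_w,\qquad X=\sum_iX_i,\qquad Y_i=\frac{X-X_i}{m-1}.$$

Let $X_{\max}$ be the largest value of $X$, and let $E=M(I-\gamma P_0)/\gamma$. Let $C$ be a constant with $C\ge2X_{\max}\sum_u|E_{vu}|$ for all $v$. Define
$$r_i(v,a)=Y_i+\kappa\big[c_vX_i-\alpha\theta^2X_iX+T_i\big],$$
$$P(u\mid v,a)=(1-\kappa C)P_0(v,u)+\kappa\big(XE_{vu}+X_{\max}|E_{vu}|\big).$$
For $\kappa\le1/C$, these probabilities are nonnegative and sum to at most $1$. The remaining mass goes to $\bot$. Transitions between nodes have graph distance at most two. Property 1 therefore holds once the rewards are divided by a constant, which we do at the end.

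### C.2 Linearization

Fix $\sigma$. Taking expectations under $\sigma(\cdot\mid v)$, write
$$x_w(v)=\mathbb E\,b_w,\quad z_i(v)=\mathbb EX_i,\quad y_i(v)=\mathbb EY_i,\quad Q(v)=\mathbb EX^2.$$
Let $U_i=(I-\gamma P_0)^{-1}y_i$ and $U_i(\bot)=0$. Under either $\sigma$ or $(\lambda_i,\sigma_{-i})$, telescoping gives
$$V_i=(1-\gamma)\,\mathbb EU_i(s_0)+\mathbb E\big[r_i(s_\tau,a_\tau)+\gamma U_i(s_{\tau+1})-U_i(s_\tau)\big].$$
By the definition of $E$, we have $\gamma EU_i=My_i$. Given $s_\tau=v$ and $a_\tau$, the bracket thus has mean
$$Y_i-y_i(v)+\kappa\big[X_iF_v(y_i)-\alpha\theta^2X_iX+T_i+(X-X_i)(My_i)_v+h_i(v)\big],$$
where $h_i(v)$ is bounded by a constant and does not depend on $a_\tau$. The term $Y_i-y_i(v)$ has mean zero.

Let $\mathbb E_0$ denote expectation when transitions follow $P_0$. Replacing $P$ by $P_0$ changes the law of the play up to time $\tau$ by at most a constant times $\kappa$ in total variation. Under $\mathbb E_0$, the last two terms inside the bracket have the same mean whether or not $i$ deviates. Therefore
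$$\mathrm{Adv}(\lambda;\sigma)\ge\kappa\big(\Phi(\sigma)+\Psi(\sigma)\big)-C'\kappa^2, \tag{2}$$
where the constant $C'$ does not depend on $\kappa$, and
$$\Phi(\sigma)=\sum_i\big(\mathbb E_0^{\lambda_i,\sigma_{-i}}-\mathbb E_0^{\sigma}\big)\big[X_iF_{s_\tau}(y_i)-\alpha\theta^2X_iX\big],\qquad\Psi(\sigma)=\sum_i\mathbb E_0^{\lambda_i,\sigma_{-i}}T_i .$$
All actions in these expressions are those at time $\tau$.

From now on we work under $\mathbb E_0$. The node $s_\tau$ is uniform and independent of $\tau$. Given $\tau$ and the states, the other players' joint actions at different times are independent draws from $\sigma_{-i}$.

### C.3 The Plans

Condition on $s_\tau=v$, and let $N$ be the number of earlier visits to $v$. By reversibility,
$$n_v:=\mathbb EN=\sum_{l\ge1}\gamma^lP_0^l(v,v)\ge\frac g{m-1},\qquad \mathbb EN^2\le\mathbb E\tau^2=O(1).$$

Call a history ending at $v$ *informed* if $v$ and each of its neighbors have been visited at least $L$ times before. One backward walk of at most $(\Delta+1)(L+1)$ steps achieves this. The conditional probability $p_v$ of being informed is therefore at least $\alpha$. Similarly, $p_{v,k}:=\Pr(N\ge L_k)\ge(\gamma/2)^{L_k}$.

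At a history ending at $v$, the plan $\lambda_i$ draws its bits independently as follows. A bit is $0$ if its condition fails.

- **Relay.** Let $w$ be a route $w'$ followed by $i$. If $b_{w'}=1$ at some earlier visit to $v$, set $b_w=1$ with probability $(1-\alpha)/((m-1)n_v)$.
- **Response.** If the history is informed, let $\hat y(u)$ be the mean of $Y_i$ over the first $L$ visits to $u$. If also $F_v(\hat y)>0$, set $b_{(i)}=1$ with probability $\theta\alpha/p_v$.
- **Inspection.** Let $w$ be a route of length $k$ inspected by $i$. If $v$ has been visited at least $L_k$ times, and the mean of $b_w$ over the first $L_k$ visits exceeds $\beta_w$, set $e_w=1$ with probability $(\gamma/2)^{L_k}/p_{v,k}$.

For $w\in W_i$, let $x'_w(v)$ be the probability that $b_w=1$ at time $\tau$ under $(\lambda_i,\sigma_{-i})$, given $s_\tau=v$. Since $Nx-N^2x^2\le1-(1-x)^N\le Nx$, relayed signals satisfy
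$$\frac{1-\alpha}{m-1}x_{w'}-O(x_{w'}^2)\le x'_w\le\frac{1-\alpha}{m-1}x_{w'}. \tag{3}$$
Moreover, $x'_{(i)}=\theta\alpha f_i(v)\le\beta_{(i)}$, where $f_i(v)=\Pr(F_v(\hat y)>0\mid\text{informed},\,s_\tau=v)$.

### C.4 Policies Within Budget

Suppose $x_w(v)\le\beta_w$ for all $w,v$. Then $z_i,y_i\in[0,1]^n$. Write $\bar Q=\frac1n\sum_vQ(v)$.

**First moments.** Let $z_i'=\theta^{-1}\sum_{w\in W_i}x'_w$, and sum (3) over $W_i$. Routes of length $K$ are not relayed, which lowers $z'_i$ by at most $\alpha(1-\alpha)^K\le\alpha\theta$. The quadratic errors total $O(\theta^{-1}\sum_w\beta_w^2)=O(\alpha\theta)$. Thus, at every node,
$$z_i'=y_i+\alpha(f_i-y_i)+O(\alpha\theta).$$

With $\bar z=\frac1m\sum_iz_i$, we have $y_i-z_i=m(y_i-\bar z)$ and $\sum_i(y_i-\bar z)=0$. Since $M+M^\top\succeq0$,
$$\sum_i\langle F(y_i),y_i-z_i\rangle=m\sum_i\langle M(y_i-\bar z),y_i-\bar z\rangle\ge0 .$$

Acting on the sign of an estimate loses at most the estimation error. Since $0\le Y_i\le X$,
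$$(F_v(y_i))_+-f_i(v)F_v(y_i)\le\sum_u|M_{vu}|\sqrt{Q(u)/L}.$$
Combining the last three displays, the terms $X_iF_{s_\tau}(y_i)$ contribute to $\Phi$ at least
$$\alpha\Big[\sum_i\mathrm{gap}(y_i)-O(\theta)-O\big((1+\bar Q)/\sqrt L\big)\Big]. \tag{4}$$

**Second moments.** Fix $s_\tau=v$ and let player $i$ deviate. Given the history, $\theta X_i$ is a sum of independent bits. The conditional mean of $X_i$ is at most $1+B_i$, where
$$B_i=\frac1{n_v}\sum_{t<\tau:\,s_t=v}Y_i(a_t).$$
Its conditional variance is at most $(1+B_i)/\theta$. Furthermore,
$$\mathbb EB_i=y_i(v)\le1,\qquad\mathbb EB_i^2\le\frac{\mathbb E_{\sigma(\cdot\mid v)}Y_i^2}{n_v}+O(1).$$
The deviator's action is independent of the others' current actions, so $\mathbb E\,X_i(X-X_i)=O(1)$.

Finally, $\sum_i(X-X_i)^2\le X\sum_i(X-X_i)=(m-1)X^2$, so $\sum_iY_i^2\le X^2/(m-1)$. Altogether,
$$\sum_i\mathbb E_0^{\lambda_i,\sigma_{-i}}[X_iX\mid s_\tau=v]\le\frac{Q(v)}{(m-1)n_v}+O(1/\theta)\le\frac{Q(v)}g+O(1/\theta).$$
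Under $\sigma$, the same sum equals $Q(v)$. The quadratic terms therefore contribute to $\Phi$ at least
$$\alpha\big[\theta^2(1-1/g)\bar Q-O(\theta)\big]. \tag{5}$$

Because $g>1$, we can choose $L\ge\theta^{-2}$ so large that the $\bar Q$ term in (5) dominates the one in (4). This gives
$$\Phi(\sigma)\ge\alpha\big[\mathrm{gap}(y_1)-O(\theta)\big]. \tag{6}$$

### C.5 Arbitrary Policies

Obtain $\tilde\sigma$ from $\sigma$ by randomly erasing signals, so that $x_w(v)$ becomes $\min\{x_w(v),\beta_w\}$. Let $\tilde y$ be the vector $y_1$ of $\tilde\sigma$, which is computable in polynomial time. Put
$$\xi_w=\frac1n\sum_v(x_w(v)-\beta_w)_+,\qquad\xi=\sum_w\xi_w.$$

Plays under $\sigma$ and $\tilde\sigma$, with or without a deviation, can be coupled so that all signals up to time $\tau$ agree except with probability $\xi\,\mathbb E(\tau+1)$. The values $F_v(y_i)$ change by $O(\xi/\theta)$ on average over $v$. Hence
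$$|\Phi(\sigma)-\Phi(\tilde\sigma)|\le C''\xi, \tag{7}$$
where $C''$ may depend on $\theta$ and $K$, but not on the $L_k$ or $\Gamma_k$.

Set $\Gamma_{K+1}=0$. For $k=K,\dots,1$, let $G_k=\Gamma_{k+1}+C''$, choose $L_k$ with $G_k/\sqrt{L_k}\le\alpha\theta/\sum_i|W_i|$, and set $\Gamma_k=G_k(2/\gamma)^{L_k}$.

Consider a route $w$ of length $k$. By the same estimation bound as above, its deviating inspector receives at least $G_k(\xi_w-1/\sqrt{L_k})$ in expectation. By (3), the deviating owners of its one-step extensions pay at most $\Gamma_{k+1}\xi_w$ in total. Deviating owners of routes of length one pay at most zero. Thus
$$\Psi(\sigma)\ge C''\xi-\alpha\theta .$$

Combine this with (2), (7), and (6) applied to $\tilde\sigma$:
$$\mathrm{Adv}(\lambda;\sigma)\ge\kappa\alpha\big[\mathrm{gap}(\tilde y)-O(\theta)\big]-C'\kappa^2 .$$
Choose $\theta$ so that the $O(\theta)$ term is at most $\eta/4$, and take $\kappa\le\alpha\eta/(4C')$. Then either $\tilde y$ is a solution or the advantage is at least $\kappa\alpha\eta/2$. Rescaling the rewards completes the proof. ∎

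## D. Proof of Lemma 6

Label each transition $(s,a,s')$ with $s'\ne\bot$ by the joint action $a$ and the index of $s$ among the predecessors of $s'$. The labels lie in a set $\Omega$ of constant size. The current state and the sequence of labels determine the history.

Choose an integer $k$, and then $\zeta>0$, such that
$$2\big(\gamma^k+\zeta+km|A|\zeta\big)\le\varepsilon_1/(8m).$$

### D.1 The Hash Function

Let $Z=\lceil4/\zeta^2\rceil$ and $\mathcal C=\{\pm1\}^\ell$. We claim that, for a large constant $\ell$, some $f:\mathcal C\times\Omega\times[Z]\to\mathcal C$ has two properties.

**(a) Mixing.** For all $o\in\Omega$ and $\phi:\mathcal C\to[0,1]$, with $c$ and $z$ uniform,
$$\sum_{c'}\Big|\mathbb E\big[\phi(c)\mathbf 1\{f(c,o,z)=c'\}\big]-\frac{\mathbb E\phi}{|\mathcal C|}\Big|\le\zeta .$$

**(b) Decoding.** All but a $\zeta$ fraction of starting points $c$ are *good*: iterating $f$ from $c$ along the words of length at most $k$ over $\Omega\times[Z]$ gives pairwise distinct points.

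Choose $f$ uniformly at random. By convexity, it suffices to check (a) for $\phi\in\{0,1\}^{\mathcal C}$. Its left side is the maximum over $\psi\in\{\pm1\}^{\mathcal C}$ of
$$\mathbb E_{c,z}\,\phi(c)\big(\psi(f(c,o,z))-\mathbb E\psi\big).$$
This is an average of $|\mathcal C|Z$ independent centered variables, each with range at most $2$. By Hoeffding's inequality, (a) fails with probability at most $|\Omega|\,4^{|\mathcal C|}e^{-2|\mathcal C|}$.

For (b), let $W$ be the number of words, and reveal their endpoints in order of length. Until the first collision, each endpoint is a fresh uniform point. A given $c$ is thus bad with probability at most $W^2/|\mathcal C|$, and (b) fails with probability at most $W^2/(\zeta|\mathcal C|)$.

Both bounds tend to zero as $\ell$ grows, which proves the claim. The function $f$ has constant size and is built into the reduction.

### D.2 The Game

In $\mathcal B^+$, the component $s$ and the rewards evolve as in $\mathcal B$. After a transition with label $o$, each $c_i$ becomes $f(c_i,o,z_i)$, with independent uniform $z_i$.

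Suppose play follows $\pi$, or player $i$ follows $\lambda_i$ while the others follow $\pi_{-i}$. Suppose also that $c$ is uniform given the current $\mathcal B$-history. Given $c$, the probability of $(a,s')$ is $P(s'\mid s,a)\phi_a(c)$, where $\phi_a(c)\in[0,1]$ is the probability of action $a$. Its mean $\mathbb E\phi_a$ is the probability of $a$ under $\sigma$ or $(\lambda_i,\sigma_{-i})$, respectively.

Apply (a) to one register at a time, holding the others fixed, and sum over $(a,s')$. The law of $(a,s',c')$ is then within $m|A|\zeta$ of a step of $\mathcal B$ together with independent uniform registers. By induction from a uniform initial $c$, the first $k$ steps are within total variation $km|A|\zeta$ of the corresponding play in $\mathcal B$.

Define $\mu_i[c^*]$ as follows. If $c^*$ is good and the current register is reached from $c^*$ by a word of length at most $k$ consistent with the current state, recover the history and play $\lambda_i$. Otherwise play arbitrarily. This policy is stationary. When register $i$ starts at a good $c^*$, it agrees with $\lambda_i$ for $k$ steps.

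Bad starting points have probability at most $\zeta$, and $\Pr(\tau\ge k)=\gamma^k$. Rewards lie in $[-1,1]$, so both inequalities follow from the choice of $k$ and $\zeta$. ∎

## E. Proof of Lemma 7

By Brouwer's theorem, the instance has a point with gap zero. It therefore has a solution on a grid of constant mesh. Apply Fact 2 to a circuit that recognizes such solutions, obtaining a satisfiable formula $\varphi$.

Set
$$H=m\ell,\qquad\beta=\frac{\varepsilon_1}{32mH},\qquad\omega=\frac{\varepsilon_1}{24m},\qquad\delta=\frac{\omega\,4^{-H}\beta^2}{8m}.$$
Choose integers $J$ and $N$ with
$$\xi:=(1-\alpha_0/6)^J\le\frac{m\delta}{4H},\qquad N\ge\frac{64H}{\delta\varepsilon_1}.$$
Put $D=2J+2$ and $\chi=\beta\gamma^{D-1}$.

### E.1 Links

A *link* is a two-step gadget, controlled by one player, with an input and an output in $\{\pm1\}$.

- On input $+1$, a uniform clause is drawn. The player chooses one of its literals.
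- On input $-1$, a uniform variable of a uniform clause is drawn. The player chooses that variable or its negation.

The next state records the chosen literal, but forgets the input and the random draw. There the player chooses the output.

Given a satisfying assignment, the player can make the output equal the input. It chooses a true literal on input $+1$ and a false literal on input $-1$, and then outputs the literal's truth value.

Conversely, fix a stationary policy, and let $t_\pm$ be the probability of output $+1$ on input $\pm1$. Call a literal *on* if its state outputs $+1$ with probability above $1/2$. Set a variable to true exactly when its positive literal is on.

A violated clause either has no literal that is on, or contains a variable with both literals on. The first kind has frequency at most $2(1-t_+)$, and the second at most $6t_-$. So if $t_+-t_->1-\alpha_0/6$, Fact 2 yields a solution. The case $t_--t_+>1-\alpha_0/6$ follows by exchanging the outputs. Hence, unless the policy yields a solution,
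$$|t_+-t_-|\le1-\alpha_0/6. \tag{8}$$

### E.2 The Game

The game $\mathcal G$ first generates the $H$ register bits in order. A bit of register $i$ is *owned* by player $i$ and *audited* by the next player in cyclic order. While bit $h$ is being generated, the state records the prefix $p$ of earlier bits.

1. An index $j\in[N]$ is drawn uniformly and recorded in the state. The owner chooses a sign.
2. The sign passes through $J$ consecutive links controlled by the owner. Each triple of prefix, index and position has its own link.
3. The *exit state* records $p$, $j$ and the last link's output. The owner chooses $o\in\{\pm1\}$, and the auditor simultaneously chooses $b\in\{\pm1\}$. The owner pays the auditor $\gamma^{(H-h)D}\,bo$.
4. If $b=o$, then with probability $\beta$ the game *repeats*: it draws a fresh $j$ and returns to step 2 with sign $+1$. Otherwise $o$ becomes bit $h$, and $j$ is forgotten.

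Random draws are part of the transitions and take no time. After the last bit, $\mathcal B^+$ starts with the generated registers, and with its rewards multiplied by $\delta\chi(1-\gamma)/\gamma$. All other rewards are zero. Action sets are padded with duplicate actions. The game has polynomial size.

Without repeats, the exit of bit $h$ is reached at time $hD-1$. Each repeat delays play by $D-1$ steps. We measure returns in units of $(1-\gamma)\gamma^{HD-1}\chi$. In these units:

- bit $h$ pays its auditor $1/\chi$ times the sum of the products $bo$, discounted from its first exit;
- the final phase pays $\delta V_i^c$.

Each amount is multiplied by a factor in $(0,1]$ for earlier delays. This factor is $1$ if there were no earlier repeats.

Fix a joint stationary policy $\pi$, and let $\sigma$ be its average in the final phase, as in Lemma 6. We can test every link, and $\sigma$, for a solution in polynomial time. Assume none yields one. Then (8) holds for every link, and $\mathrm{Adv}(\lambda;\sigma)\ge\varepsilon_1$ in $\mathcal B$.

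For a prefix $p$, let $\theta_p$ be the mean of $o$ on a first pass, and $\theta'_p$ its mean on a repeated pass. Both depend only on the owner's marginal policy. For each $j$, the links form a two-state Markov chain, so (8) gives
$$|\theta_p-\theta'_p|\le2\xi. \tag{9}$$

Call $\pi$ *fair* if $|\theta_p|\le\beta$ for every $p$. Payments cancel in $\sum_iV_i(\pi)$, so only the deviators' own payments enter the advantage.

### E.3 The Auditing Deviation

Under $\nu_i^{\rm aud}$, player $i$ draws an independent uniform sign for each bit that it audits, and uses this sign as $b$ at all exit states of that bit. Elsewhere it acts uniformly. Its expected payments as an owner are zero.

Fix a prefix and drop the subscript $p$. Let $G(b)$ and $G'(b)$ be the expected discounted sums of $bo$ from a first exit and from a repeated exit. Then
$$G(b)=b\theta+\chi\frac{1+b\theta}2G'(b),\qquad G'(b)=b\theta'+\chi\frac{1+b\theta'}2G'(b).$$
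Solving the second equation gives $|G'|\le2$ and
$$\mathbb E_bG'(b)=\frac{\chi\theta'^2/2}{(1-\chi/2)^2-(\chi\theta'/2)^2}\ge\frac{\chi\theta'^2}2 .$$
Also, $G(b)-G'(b)=b(\theta-\theta')(1+\chi G'(b)/2)$, whose mean is at least $-\chi|\theta-\theta'|$. Using (9) and $\theta'^2\ge\theta^2-2|\theta-\theta'|$,
$$\mathbb E_bG(b)\ge\chi\big(\theta^2/2-4\xi\big).$$

If $\pi$ is not fair, take a shortest prefix $p$ with $|\theta_p|>\beta$. When its auditor deviates, $p$ is reached without repeats with probability at least $((1-\beta)^2/2)^H\ge4^{-H}$. The final phase changes the advantage by at most $2m\delta$, and $4H\xi\le m\delta$. Therefore
$$\mathrm{Adv}(\nu^{\rm aud};\pi)\ge\tfrac12\,4^{-H}\beta^2\,\mathbf 1\{\pi\text{ is not fair}\}-3m\delta. \tag{10}$$

### E.4 The Keyed Deviation

Under $\nu_i^{\rm key}$, player $i$ draws a uniform key $c^*\in\{\pm1\}^\ell$, indexed by the bits that it owns. It also draws independent uniform signs $\psi_h(j)$ for each such bit $h$ and each $j\in[N]$. It then uses the following stationary policy.

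- In step 1 of bit $h$, choose $c^*_h\psi_h(j)$.
- Transmit every sign unchanged through the links, using a satisfying assignment of $\varphi$.
- At the exit, output the received sign times $\psi_h(j)$.
- As an auditor, choose $b$ uniformly at every visit.
- In the final phase, play $\mu_i[c^*]$.

Its expected receipts as an auditor are zero. As an owner, its first output for bit $h$ is $c_h^*$. This is uniform given the history, which reveals only $c_h^*\psi_h(j)$.

After the $t$-th repeat, its output is $\psi_h(j)$ for a freshly drawn $j$. This is again uniform given the history, unless $j$ was already used for this bit, which has probability at most $t/N$. In our units, the expected payment per bit is thus at most $\chi^{-1}\sum_{t\ge1}t\chi^t/N\le4/N$. The total over all players is at most $4H/N\le\delta\varepsilon_1/16$. In particular,
$$\mathrm{Adv}(\nu^{\rm key};\pi)\ge-3m\delta. \tag{11}$$

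Now suppose $\pi$ is fair. Under $\pi$, or under one keyed deviation, couple the opening phase with an ideal one. In the ideal phase there are no repeats, the deviator's register equals its key, and all other bits are independent and uniform.

The coupling fails with probability at most $2H\beta$. This changes each of the $2m$ final-phase returns in the advantage by at most $4H\beta\delta$, for a total of $\delta\varepsilon_1/4$. The errors in Lemma 6 total another $\delta\varepsilon_1/4$. Since $\mathrm{Adv}(\lambda;\sigma)\ge\varepsilon_1$,
$$\mathrm{Adv}(\nu^{\rm key};\pi)\ge\tfrac12\delta\varepsilon_1-\tfrac1{16}\delta\varepsilon_1=\tfrac7{16}\delta\varepsilon_1. \tag{12}$$

### E.5 Combining the Deviations

Let $\nu_i$ be $\nu_i^{\rm aud}$ with probability $\omega$, and $\nu_i^{\rm key}$ otherwise. It does not depend on $\pi$.

If $\pi$ is not fair, (10) and (11) give an advantage of at least
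$$\tfrac12\,\omega4^{-H}\beta^2-3m\delta=m\delta.$$
If $\pi$ is fair, (10), (12) and $\omega\le1/8$ give at least
$$\tfrac78\cdot\tfrac7{16}\delta\varepsilon_1-3m\delta\omega\ge\tfrac14\delta\varepsilon_1 .$$

All rewards lie in $[-1,1]$. Replacing every reward $r$ by $(1+r)/2$ puts them in $[0,1]$ and halves the advantage. The lemma follows with $\varepsilon_2=(1-\gamma)\gamma^{HD-1}\chi\delta\varepsilon_1/8$. ∎
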